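# Total work analysis of a norm minimization-based convex vector optimization algorithm with damped cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex vector optimization problems with $q$ objectives, Ararat, Ulus and Umer proved that the Euclidean version of their outer approximation algorithm has error $\mathcal O(k^{2/(1-q)})$ after $k$ iterations. One iteration, however, solves a scalarization at every new vertex, and the number of these vertices is not bounded. We show that if each cut is made shallower by a random fraction of its depth, then for every norm the error is almost surely $\mathcal O(N^{2/(1-q)})$, where $N$ counts all vertices ever generated. Tolerance $\epsilon$ is thus reached with $\mathcal O(\epsilon^{(1-q)/2})$ scalarizations and arithmetic operations, vertex enumeration included. This order is optimal. A change to the algorithm is necessary: for every $q\ge4$, we construct a problem on which the original algorithm solves at least $\epsilon^{2-q}/\log(1/\epsilon)$ scalarizations for arbitrarily small $\epsilon$.

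## 1 Introduction

In a convex vector optimization problem (CVOP), a cone-convex function with values in $\mathbb R^q$ is minimized over a convex set. Algorithms of Benson type [7, 14] approximate the upper image of such a problem from outside. They solve scalarizations at the vertices of a polyhedron and then cut off a vertex that is too far away. The variant of Ararat, Ulus and Umer [4, 5] computes a nearest point for every vertex and cuts off a farthest vertex by a supporting halfspace.

Building on the theory of adaptive polyhedral approximation in [15], they proved that the error after $k$ iterations is $\mathcal O(k^{1/(1-q)})$ for any norm and $\mathcal O(k^{2/(1-q)})$ for the Euclidean norm [5, Corollary 6.10, Theorem 7.2]. Alshahrani extended the latter rate to inner product norms [1], to $\ell_p$-norms with $1<p<\infty$ [2], and to batches of cuts [3]. Rates for sandwiching algorithms are given in [13].

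The bounds in [1, 2, 3, 5] count iterations. The cost of the algorithm is governed instead by the number $N_k$ of distinct vertices generated by the first $k$ iterations, since each of them requires a convex program. These programs take over 99% of the running time in the experiments of [3]. The upper bound theorem for polytopes gives only $N_k=\mathcal O(k^{\lceil q/2\rceil})$. Hence the known rates guarantee $\mathcal O(\epsilon^{\lceil q/2\rceil(1-q)/2})$ scalarizations for tolerance $\epsilon$.

The same difficulty is known in convex geometry. Dudley's construction [9] uses $\mathcal O(\epsilon^{(1-q)/2})$ projections but comes with no such bound on the vertices. Arya, Arya, da Fonseca and Mount [6] proved that an approximating polytope with $\mathcal O(\epsilon^{(1-q)/2})$ faces of all dimensions exists. They build one polytope for a given $\epsilon$ by arranging Macbeath regions of the body in layers according to their volumes.

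In this paper, we keep the scalarization and the cut normals of [5] and randomize the offset of each cut. We prove the following.

- For every norm, the rate of [5, Theorem 7.2] holds almost surely with $N_k$ in place of $k$ (Theorem 5.1). Thus the bound of [6] is met by all intermediate polytopes together. They are computed in time linear in their total size, from nearest point queries alone.
- On every problem, the expected work is within a polylogarithmic factor of the size of the smallest simplicial approximation (Theorem 6.1).
- Without damping, the bound $\mathcal O(\epsilon^{(1-q)/2})$ on the number of scalarizations is false for every $q\geq4$, even under the Euclidean norm (Theorem 7.1).

Several ideas come from earlier work. The covering by Macbeath regions goes back to [10], and Lemma 5.2 localizes the primal–polar volume count of [6]. Random perturbations are used to bound face numbers in [8, 12]. Comparing the probability of a near tie with that of a clear win, as in Lemma 5.5, is the idea behind exponential shifts [16]. The link between Macbeath regions and flags that underlies Theorem 6.1 appears in [17]. Two further difficulties arise here: each cut depends on the earlier perturbations, and no logarithmic factor may be lost.

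Section 2 states the problem. Sections 3 and 4 present the algorithm and prove its finiteness. The convergence rate is established in Section 5 and refined in Section 6. Section 7 contains the lower bound, and Section 8 concludes.

## 2 Preliminaries and problem definition

Let $q\ge2$, and let $\|\cdot\|$ be a norm on $\mathbb R^q$ with dual norm $\|\cdot\|_*$. The distance $d$ and the Hausdorff distance $\delta^H$ refer to $\|\cdot\|$. The Euclidean norm, unit ball and unit sphere are $|\cdot|$, $\mathbb B$ and $\mathbb S$, and $\mu$ is the surface measure on $\mathbb S$. Diameters are Euclidean unless stated otherwise. A compact convex set $A$ has support function $\sigma_A$, polar $A^\circ$, and caps
$$\operatorname{cap}_A(u,t):=\{y\in A\mid u^{\mathsf T}y\ge\sigma_A(u)-t\}.$$
By Hölder's inequality,
$$w^{\mathsf T}p\le\sigma_A(w)+d(p,A)\qquad\text{whenever }\|w\|_*=1.\tag{2.1}$$

**Problem 2.1.** Minimize $\Gamma(x)$ with respect to $\le_C$ subject to $x\in\mathcal X$. Here $C\subset\mathbb R^q$ is a solid pointed polyhedral cone, $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\Gamma$ is continuous and $C$-convex.

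The upper image is $\mathcal P:=\Gamma(\mathcal X)+C$. A *finite weak $\epsilon$-solution* is a finite set $\bar{\mathcal X}$ of weak minimizers with $\delta^H(\operatorname{conv}\Gamma(\bar{\mathcal X})+C,\mathcal P)\le\epsilon$.

The initialization in [5, Section 4] provides a halfspace $S(\gamma)$ with $\Gamma(\mathcal X)\subseteq\operatorname{int}S(\gamma)$, and a polytope $\mathcal A_0\subseteq S(\gamma)$ defined by $J+1$ halfspaces. Here $J$ is the number of generators of the dual cone of $C$. The set $\mathcal A:=\mathcal P\cap S(\gamma)$ is a convex body with $\mathcal A\subseteq\mathcal A_0$ and $\mathcal A+C=\mathcal P$. No vertex of $\mathcal A_0$ lies in $\operatorname{int}\mathcal P$.

The scalarization at $v\in S(\gamma)$ is
$$\text{minimize }\|y-v\|\quad\text{subject to}\quad\Gamma(x)\le_Cy,\ \ y\in S(\gamma),\ \ x\in\mathcal X.\tag{P$(v)$}$$

**Proposition 2.2** ([5, Section 3 and Lemma 5.1]). *Problem (P$(v)$) has an optimal solution $(x^v,y^v)$, and its value is $d(v,\mathcal A)$. If $v\notin\operatorname{int}\mathcal P$, then $x^v$ is a weak minimizer. If $v\notin\mathcal A$, then a dual optimal solution exists and yields a vector $w^v$ with*
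$$\|w^v\|_*=1,\qquad (w^v)^{\mathsf T}v=\sigma_{\mathcal A}(w^v)+d(v,\mathcal A).$$

Our $w^v$ is the vector $-\tilde w^v$ of [5].

**Notation 2.3.** After scaling the norm and translating, we assume that $|\cdot|\le\|\cdot\|\le\kappa|\cdot|$ and $r\mathbb B\subseteq\mathcal A\subseteq\mathcal A_0\subseteq R\mathbb B$ with $r>0$. Then $1\le|w^v|\le\kappa$. Through Section 6, the constants implied by $\lesssim$ and $\mathcal O$ depend only on $q,J,\kappa,r,R$. We exclude the trivial case $\mathcal A_0=\mathcal A$.

## 3 The algorithm

Let $F$ be the distribution function given by $F(t)=e^{1-1/t}$ on $(0,1]$. It is the law of $1/(1+\mathsf E)$ for a standard exponential variable $\mathsf E$.

**Algorithm 1** (outer approximation with damped cuts).

1. Compute $\mathcal A_0$ and set $k=0$.
2. Solve (P$(v)$) and its dual at each vertex $v$ of $\mathcal A_k$ not treated before. Put $\delta_k:=\max_{v\in\operatorname{ext}\mathcal A_k}d(v,\mathcal A)=\delta^H(\mathcal A_k,\mathcal A)$.
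3. If $\delta_k\le\epsilon$, return $\mathcal A_k$ and $\bar{\mathcal X}:=\{x^v\mid v\in\operatorname{ext}\mathcal A_k\}$.
4. Choose a vertex $v_k$ with $h_k:=d(v_k,\mathcal A)\ge\delta_k/2$, for instance a farthest one. Put $w_k:=w^{v_k}$.
5. Draw $\xi_k\sim F$ independently of the past. Put $\theta_k:=(1+\xi_k)/8$ and
$$\mathcal H_k:=\{y\mid w_k^{\mathsf T}y\le\sigma_{\mathcal A}(w_k)+\theta_kh_k\}.$$
6. Set $\mathcal A_{k+1}:=\mathcal A_k\cap\mathcal H_k$, increase $k$, and go to line 2.

The choices of vertices and optimal solutions may depend measurably on the past, but not on $\epsilon$. Farthest vertices and $\theta_k=0$ give the algorithm of [5], which we call *undamped*.

We write $\Pi_k:=\operatorname{bd}\mathcal H_k$ and $u_k:=w_k/|w_k|$. The number of problems (P$(v)$) solved through iteration $k$ is
$$N_k:=\#\bigcup_{j\le k}\operatorname{ext}\mathcal A_j .$$
Its value at termination is denoted by $N(\epsilon)$. Each iteration removes a vertex, so $N_k\geq k$.

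**Theorem 3.1.** *At termination, $\bar{\mathcal X}$ is a finite weak $\epsilon$-solution. Moreover, $\mathcal P\subseteq\mathcal A_k+C$ and $\delta^H(\mathcal A_k+C,\mathcal P)\le\delta_k$ for every $k$.*

**Proof.** We have $\mathcal A\subseteq\mathcal A_k$ and $\mathcal A+C=\mathcal P$, which gives the second assertion. A vertex of $\mathcal A_k$ is either a vertex of $\mathcal A_0$ or a point of some $\Pi_j\cap S(\gamma)$. In both cases it lies outside $\operatorname{int}\mathcal P$, so $\bar{\mathcal X}$ consists of weak minimizers. Every point of $\mathcal A$ is a convex combination of vertices $v$ of $\mathcal A_k$. At termination, it is within $\epsilon$ of the same combination of the points $y^v\in\Gamma(x^v)+C$. Adding $C$ completes the proof. ∎

The next result shows that $N_k$ also measures the remaining work. We use unit cost real arithmetic and count a draw of $\xi_k$ as one operation.

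**Proposition 3.2.** *Almost surely, each vertex of each $\mathcal A_k$ lies in $\mathcal O(1)$ faces of $\mathcal A_k$. For a suitable rule in line 4, the first $k$ iterations take $\mathcal O(N_k)$ operations besides the scalarizations. This includes maintaining the face lattice.*

**Proof.** A given nonempty affine subspace is contained in $\Pi_k$ for at most one value of $\xi_k$. So, almost surely, $\Pi_k$ contains no nonempty intersection of earlier or initial hyperplanes. Then $\Pi_k$ misses the vertices of $\mathcal A_k$, and no point lies on more than $q+J+1$ of the hyperplanes. This proves the first claim.

The vertices outside $\mathcal H_k$ induce a connected subgraph of the edge graph, so a search from $v_k$ finds them. Only faces containing one of them change. Such a face $G$ is deleted unless it contains an edge crossing $\Pi_k$. In that case it is truncated and gives the new face $G\cap\Pi_k$, with inherited incidences. Moving upward in the lattice from the removed vertices and the crossing edges, the update takes $\mathcal O(1)$ operations per removed vertex.

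For line 4, store the non-initial vertices in buckets according to the dyadic interval containing their distance to $\mathcal A$. Compare one member of the highest nonempty bucket with the $\mathcal O(1)$ surviving initial vertices, and choose the farthest. Every cut creates vertices, and by (2.1) their distances lie in $[h_k/8,2h_k]$. Hence only $\mathcal O(1)$ buckets need to be inspected. For line 3, keep a count of the vertices at distance greater than $\epsilon$. ∎

## 4 Finiteness of the algorithm

For the analysis, we ignore line 3. The run then never ends, since $\mathcal A_{k+1}$ meets $\Pi_k$ and hence $\delta_{k+1}>0$. For $s\in\{2^i\mid i\in\mathbb Z\}$, we say that iteration $k$ has *scale* $s$ if $s<h_k\le2s$.

**Lemma 4.1.** *Let iteration $k$ have scale $s$.*

*(a) If $j<k$ also has scale $s$, then $|u_k-u_j|\,|v_k-v_j|\gtrsim s$.*

*(b) If $p$ is a vertex created by iteration $k$, then $0<d(p,\mathcal A)\le4s$. If moreover $p\in\Pi_j$ with $j\le k$, then $s/2<h_j\le32s$.*

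**Proof.** (a) By (2.1), $w_k^{\mathsf T}(v_k-v_j)\ge h_k-h_j$. Since $v_k\in\mathcal H_j$, we also have $w_j^{\mathsf T}(v_j-v_k)\ge(1-\theta_j)h_j$. Adding these and using $\theta_j\le1/4$ gives
$$(w_k-w_j)^{\mathsf T}(v_k-v_j)\ge h_k-\theta_jh_j\ge s/2 .$$
The claim follows because $u\mapsto u/\|u\|_*$ is Lipschitz on $\mathbb S$.

(b) We have $p\in\Pi_k\cap\mathcal A_k$. If $p\in\Pi_j$, then $h_j/8\le d(p,\mathcal A)\le\delta_k\le2h_k\le4s$. Also $h_j\ge\delta_j/2\ge\delta_k/2>s/2$. ∎

**Theorem 4.2.** *Algorithm 1 terminates for every $\epsilon>0$ and every outcome of the draws.*

**Proof.** By Lemma 4.1(a), the vectors $u_k$ of scale $s$ have mutual distances $\gtrsim s$. So each scale has a deterministically bounded number of iterations. Before termination, only scales in $(\epsilon/4,\delta_0)$ occur. ∎

## 5 Convergence rate in terms of total work

The following is our main result.

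**Theorem 5.1.** *Consider Problem 2.1 with an arbitrary norm. There is a constant $c=c(q,J,\kappa,r,R)$ for which Algorithm 1 satisfies the following.*

*(a) $\mathbb E\,N(\epsilon)\le c\,\epsilon^{(1-q)/2}$ for every $\epsilon\in(0,1]$.*

*(b) Almost surely, $N(\epsilon)\le c\,\epsilon^{(1-q)/2}$ for all sufficiently small $\epsilon$, and*
$$\delta^H(\mathcal A_k,\mathcal P\cap S(\gamma))\le c\,N_k^{2/(1-q)}\quad\text{for all sufficiently large }k.$$

The proof rests on four lemmas. We cover the vertices of one scale by deterministic regions. Damping ensures that a region reached by at most $m$ cuts receives only $\mathcal O((1+\log m)^{2q})$ vertices in expectation. A geometric argument shows that regions with large $m$ are rare.

Put $a:=33$ and fix a scale $s\le s_0:=\min\{1/2,\,r/(4a)\}$. Define
$$K_s:=s^{(1-q)/2},\qquad\Omega:=\mathcal A+as\mathbb B,\qquad\Sigma:=\{p\mid0<d(p,\mathcal A)\le4s\}.$$
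Then $r\mathbb B\subseteq\Omega\subseteq2R\mathbb B$. Let $\Delta(y,u):=\sigma_\Omega(u)-u^{\mathsf T}y$. For $y\in\operatorname{int}\Omega$, the norm
$$\|z\|_y:=\max_{u\in\mathbb S}\frac{|u^{\mathsf T}z|}{\Delta(y,u)}$$
has unit ball $M_y:=(\Omega-y)\cap(y-\Omega)$, the centered Macbeath region. By definition, for $p,y\in\operatorname{int}\Omega$,
$$|\Delta(p,u)-\Delta(y,u)|\le\|p-y\|_y\,\Delta(y,u),\qquad\text{hence}\qquad M_p\subseteq(1+\|p-y\|_y)M_y.\tag{5.1}$$

For $y\in\Sigma$, put
$$B_y:=y+\tfrac15M_y,\qquad U_y:=\{u\in\mathbb S\mid\Delta(y,u)\le2as\}.$$
We have $s\mathbb B\subseteq M_y$. Separating $y$ from $\mathcal A$ gives $u^y\in\mathbb S$ with $\Delta(y,u^y)\le as$, so $U_y\ne\emptyset$. By (5.1),
$$\frac{u^{\mathsf T}p}{\sigma_\Omega(u)}\ge1-\frac{3as}r\ge\frac14\qquad(p\in B_y,\ u\in U_y).\tag{5.2}$$

Fix a maximal set $Y\subseteq\Sigma$ for which the sets $B_y$, $y\in Y$, are disjoint. It is finite, and
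$$\Sigma\subseteq\bigcup_{y\in Y}\left(y+\tfrac12M_y\right).\tag{5.3}$$
Indeed, for $p\in\Sigma$, the set $B_p$ meets some $B_y$ with $y\in Y$. Applying (5.1) at a common point gives $\frac45\Delta(p,\cdot)\le\frac65\Delta(y,\cdot)$. Thus $M_p\subseteq\frac32M_y$ and $\|p-y\|_y\le\frac3{10}+\frac15=\frac12$.

**Lemma 5.2.** *For $Y'\subseteq Y$, let $Z_1:=\{p/|p|\mid p\in B_y,\ y\in Y'\}$ and $Z_2:=\bigcup_{y\in Y'}U_y$. Then*
$$\#Y'\lesssim K_s\sqrt{\mu(Z_1)\mu(Z_2)}.$$

**Proof.** By (5.2), the disjoint sets $B_y\subseteq\Omega$ avoid the interior of $(1-3as/r)\Omega$. Integration in polar coordinates gives
$$\sum_{y\in Y'}\operatorname{vol}M_y\lesssim s\,\mu(Z_1).\tag{5.4}$$

Next, we attach a dual region to each $y$. Let
$$G:=(\Omega-y)^\circ=\{tu\mid u\in\mathbb S,\ 0\le t\le1/\Delta(y,u)\}\subseteq s^{-1}\mathbb B.$$
By John's theorem, $g_0+E\subseteq G\subseteq g_0+qE$ for a point $g_0$ and a centered ellipsoid $E$. Since $0\in G$, we get $G\subseteq2qE$, so $\|\cdot\|_y\le2q\,\sigma_E$. With $\lambda:=1/(4a)$, define
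$$D_y:=(1-\lambda)\frac{u^y}{as}+\lambda\left(g_0+\tfrac12E\right).$$
Since $E^\circ\subseteq2qM_y$, we have $\operatorname{vol}M_y\cdot\operatorname{vol}D_y\gtrsim1$.

Let $g\in D_y$. As $u^y/(as)\in G$, convexity gives $g+\frac\lambda2E\subseteq G$. Therefore
$$g^{\mathsf T}(p-y)+\frac\lambda{4q}\|p-y\|_y\le1\qquad(p\in\Omega).\tag{5.5}$$
Moreover, $|g|\ge(1-\lambda)/(as)-\lambda/s\ge1/(2as)$, so $g/|g|\in U_y$.

Suppose that $g\in D_y\cap D_{y'}$. Adding (5.5) for $(y,p)=(y,y')$ and $(y',y)$ gives $\|y'-y\|_y+\|y'-y\|_{y'}\le8q/\lambda$. By (5.1), $B_{y'}$ then lies in $y+\mathcal O(1)M_y$ and has volume $\gtrsim\operatorname{vol}M_y$. These sets are disjoint, so every point belongs to $\mathcal O(1)$ of the sets $D_{y'}$. It follows that
$$\sum_{y\in Y'}\operatorname{vol}D_y\lesssim s^{-q}\mu(Z_2).\tag{5.6}$$
Finally, apply the Cauchy–Schwarz inequality to $\#Y'\lesssim\sum_{y\in Y'}\sqrt{\operatorname{vol}M_y\operatorname{vol}D_y}$, and use (5.4) and (5.6). ∎

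The second lemma shows that few directions are close to the normal of a long cap.

**Lemma 5.3.** *Let $A\subseteq R'\mathbb B$ be nonempty, compact and convex, and let $b,t,L>0$. Let $Z$ be the set of $u'\in\mathbb S$ such that $|u'-u|\le t$ for some $u\in\mathbb S$ with $\operatorname{diam}\operatorname{cap}_A(u,bt^2)\ge Lt$. Then $\mu(Z)\le c(q,R',b)/L$.*

**Proof.** We may assume $L\ge8b$. Put $\tau:=3\sqrt q\,t$ and, with the standard basis $e_1,\dots,e_q$,
$$\Psi(p):=\sum_{i=1}^q\big(\sigma_A(p+\tau e_i)+\sigma_A(p-\tau e_i)-2\sigma_A(p)\big)\ge0.$$
Integrate the $i$th term over $p_i\in[-2,2]$. It telescopes to two integrals, over intervals of length $\tau$, of first differences bounded by $R'\tau$. Hence $\int_{[-2,2]^q}\Psi\le c(q)R't^2$.

Let $p=\alpha u'$, where $\alpha\in[1,2]$ and $u',u$ are as in the statement. Choose $y_p\in A$ with $p^{\mathsf T}y_p=\sigma_A(p)$. The function $\psi(z):=\sigma_A(z)-z^{\mathsf T}y_p$ is convex and nonnegative, and its values at the points $p\pm\tau e_i$ sum to $\Psi(p)$. So $\psi\le\Psi(p)$ on their convex hull, which contains $p+3t\mathbb B$.

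There is $y\in\operatorname{cap}_A(u,bt^2)$ with $|y-y_p|\ge Lt/2$. The point $z:=\alpha u+t(y-y_p)/|y-y_p|$ lies in $p+3t\mathbb B$, so
$$\Psi(p)\ge\psi(z)\ge z^{\mathsf T}(y-y_p)\ge-2bt^2+Lt^2/2\ge Lt^2/4.$$
These points $p$ fill a volume of at least $\mu(Z)$. Markov's inequality completes the proof. ∎

For $y\in Y$, define
$$\rho_y:=\operatorname{diam}U_y,\qquad\ell_y:=\sup_{u\in U_y}\operatorname{diam}\operatorname{cap}_\Omega(u,2as),\qquad\Lambda_y:=1+\log(1+\rho_y\ell_y/s).$$

**Lemma 5.4.** *We have $\sum_{y\in Y}\Lambda_y^{2q}\lesssim K_s$. Moreover, $\sum_{y\in Y:\,u\in U_y}\Lambda_y^{2q}\lesssim s^{1/16}K_s$ for every $u\in\mathbb S$.*

**Proof.** Let $L\ge1$. First consider $Y_1:=\{y\in Y\mid\rho_y>L\sqrt s\}$. Let $y\in Y_1$ and $p\in B_y$. For $u\in U_y$, put $\hat u:=u/\sigma_\Omega(u)\in\Omega^\circ$. We have $\sigma_{\Omega^\circ}(p)\le1$, so (5.2) gives $|p|\ge r/4$ and
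$$\hat u\in\operatorname{cap}_{\Omega^\circ}\big(p/|p|,\ 12as/r^2\big).$$
Since $|u-u'|\le4R|\hat u-\hat u'|$, this cap has diameter at least $L\sqrt s/(4R)$. Lemma 5.3 with $t=\sqrt s$ gives $\mu(Z_1)\lesssim1/L$ for $Y'=Y_1$. By Lemma 5.2, $\#Y_1\lesssim K_sL^{-1/2}$.

Next consider $Y_2:=\{y\in Y\mid\rho_y\le L\sqrt s,\ \ell_y>L^2\sqrt s\}$. Lemma 5.3 with $A=\Omega$, $b=2a$ and $t=L\sqrt s$ gives $\mu(Z_2)\lesssim1/L$ for $Y'=Y_2$. Thus $\#Y_2\lesssim K_sL^{-1/2}$, and
$$\#\{y\in Y\mid\rho_y\ell_y>L^3s\}\lesssim K_sL^{-1/2}.$$
Lemma 5.2 also gives $\#Y\lesssim K_s$. Summing over $L=1,2,4,\dots$, we obtain $\sum_y\Lambda_y^{4q}\lesssim K_s$, which implies the first claim.

Now fix $u$ and take $L=s^{-1/4}$. If $u\in U_y$ and $y\notin Y_1$, then $U_y\subseteq u+s^{1/4}\mathbb B$. By Lemma 5.2, there are $\mathcal O(s^{(q-1)/8}K_s)$ such $y$. Together with the bound on $\#Y_1$, this gives $\#\{y\mid u\in U_y\}\lesssim s^{1/8}K_s$. The second claim follows by the Cauchy–Schwarz inequality. ∎

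We now return to the algorithm. Call iteration $j$ *relevant* for $y\in Y$ if $s/2<h_j\le32s$ and $u_j\in U_y$. This is decided before $\xi_j$ is drawn.

For a relevant $j$, both $v_j$ and $y$ belong to $\operatorname{cap}_\Omega(u_j,2as)$, so $|v_j-y|\le\ell_y$. Only six scales are involved. Within each of them, the relevant $u_j\in U_y$ have mutual distances $\gtrsim s/\ell_y$ by Lemma 4.1(a). Hence, in every run, the number of iterations relevant for $y$ is at most
$$m_y:=c_0(1+\rho_y\ell_y/s)^q,$$
where $c_0\ge1$ is a constant.

Put $\tau_y:=\frac14(1+\log m_y)^{-2}$. Cover $y+\frac12M_y$ by $\mathcal O(\Lambda_y^{2q})$ nonempty compact subsets whose $\|\cdot\|_y$-diameter is at most $\tau_y/(32a\kappa)$. We call them the *cells* of $y$. They do not depend on the run.

Let $Q$ be a cell of $y$. An iteration $j$ relevant for $y$ *crosses* $Q$ if $Q\cap\Pi_j\ne\emptyset$, and it *removes* $Q$ if $Q\cap\mathcal H_j=\emptyset$. Let $n_Q$ be the number of crossings before the first removal, or of all crossings if there is no removal. For $\nu>1$, define
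$$W_Q(k):=\nu^{\,n}(1+\chi)\,e^{1-i/m_y},$$
where $i,n,\chi$ refer to the iterations $j<k$:

- $i$ counts the relevant iterations;
- $n$ counts the crossings that contribute to $n_Q$;
- $\chi$ is $1$ if $Q$ has not been removed and $0$ otherwise.

**Lemma 5.5.** *For $1<\nu\le5/4$, the process $W_Q$ is a supermartingale, and $\mathbb E\,\nu^{n_Q}\le\mathbb E\,W_Q(\infty)\le2e$.*

**Proof.** Condition on everything preceding the draw of $\xi_j$. If $j$ is not relevant or $\chi=0$, then $W_Q$ does not increase. Otherwise, put
$$\zeta(p):=8\big(w_j^{\mathsf T}p-\sigma_{\mathcal A}(w_j)\big)/h_j-1,$$
so that $\mathcal H_j=\{\zeta\le\xi_j\}$. Since $|w_j^{\mathsf T}z|\le2a\kappa s\|z\|_y$ and $h_j>s/2$, the values of $\zeta$ on $Q$ lie in $[t,t+\tau_y]$, where $t:=\min_Q\zeta$. Removal has probability $\pi_r=F(t)$. Crossing is a disjoint event of probability $\pi_c\le F(t+\tau_y)-F(t)$.

If $t\ge\sqrt{\tau_y}$, then $\log F$ has slope at most $1/\tau_y$ on $[t,\infty)$, so $F(t+\tau_y)\le eF(t)$. If $t<\sqrt{\tau_y}$, then $F(t+\tau_y)\le F(2\sqrt{\tau_y})=1/m_y$. In both cases,
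$$\pi_c\le2\pi_r+1/m_y.$$
Therefore the conditional mean of $W_Q(j+1)/W_Q(j)$ is
$$e^{-1/m_y}\Big(1+(\nu-1)\pi_c-\frac{\pi_r}2\Big)\le e^{-1/m_y}\Big(1+\frac1{4m_y}\Big)\le1.$$
By the proof of Theorem 4.2, the process is constant after a deterministic number of iterations. Finally, $W_Q(0)=2e$, and $W_Q(\infty)\ge\nu^{n_Q}$ because $i\le m_y$. ∎

**Proof of Theorem 5.1.** Let $V_s$ be the number of vertices created by iterations of scale $s$. An iteration of scale greater than $s_0$ is preceded only by iterations with $h_j>s_0/2$. There are $\mathcal O(1)$ of these by Lemma 4.1(a), so $\sum_{s>s_0}V_s\lesssim1$.

Let $s\le s_0$, and let $p$ be a vertex created by an iteration $k$ of scale $s$. By Lemma 4.1(b) and (5.3), $p$ lies in a cell $Q$ of some $y\in Y$. Since $p\in\mathcal A_{k+1}$, no iteration $j\le k$ removes $Q$. If $p\in\Pi_j$ with $j\le k$, then (5.1) gives
$$\Delta(y,u_j)\le2\Delta(p,u_j)\le2as.$$
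With Lemma 4.1(b), this shows that $j$ is relevant for $y$ and is counted in $n_Q$. Thus $p$ is the intersection of $q$ hyperplanes chosen among the $n_Q$ counted ones and the $J+1$ initial ones. Taking $\nu:=1.1$ and summing over all cells, we get
$$V_s\le\sum_Q(n_Q+J+1)^q\lesssim\sum_Q\nu^{n_Q}\le W(\infty),\qquad W:=\sum_QW_Q.$$
By Lemmas 5.5 and 5.4,
$$\mathbb E\,V_s\lesssim W(0)\lesssim\sum_{y\in Y}\Lambda_y^{2q}\lesssim K_s.\tag{5.7}$$
Part (a) follows by summing a geometric series in
$$N(\epsilon)\le N_0+\sum_{s>\epsilon/4}V_s.\tag{5.8}$$

For (b), we show that $W(\infty)$ rarely exceeds $W(0)+K_s$. The process $W_Q$ increases only at counted crossings, and its total increase is at most $2e(\nu^{n_Q}-1)$. It starts at $2e$ and stays positive, so its total variation is at most $4e\nu^{n_Q}$. Since $\nu^2\le5/4$, Lemma 5.5 gives
$$\mathbb E\sum_k\big(W_Q(k+1)-W_Q(k)\big)^2\lesssim\mathbb E\,\nu^{2n_Q}\lesssim1.$$
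By Lemma 5.4, there are $\mathcal O(K_s)$ cells, and one iteration changes $\mathcal O(s^{1/16}K_s)$ of the processes $W_Q$. The Cauchy–Schwarz inequality yields
$$\mathbb E\sum_k\big(W(k+1)-W(k)\big)^2\lesssim s^{1/16}K_s^2.$$
This bounds the variance of the martingale part of $W$, and the predictable part is nonincreasing. By Chebyshev's inequality,
$$\mathbb P\big(W(\infty)>W(0)+K_s\big)\lesssim s^{1/16}.$$

These probabilities are summable over the dyadic scales. By the Borel–Cantelli lemma, almost surely $V_s\lesssim K_s$ for all small $s$. The finitely many exceptional scales add a finite amount to (5.8), which proves the first assertion of (b). The second follows from $N_k\le N(\delta_k/2)$ and $\delta_k\to0$. ∎

**Remark 5.6.** The order is optimal. If $\operatorname{bd}\mathcal A$ contains an open piece of a sphere, as in [5, Example 1], then every polytope within $\epsilon$ of $\mathcal A$ has at least a constant multiple of $\epsilon^{(1-q)/2}$ vertices; see [11]. Note also that the proof uses only the distances and normals of Proposition 2.2. It therefore applies to any convex body given by such an oracle.

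## 6 Improved bound for individual problems

Damping does not prevent the algorithm from exploiting a simple upper image. Let $\Phi(\epsilon)$ be the least number of simplices whose union $T$ satisfies $\delta^H(T,\mathcal A)\le\epsilon$.

**Theorem 6.1.** *For $\epsilon\in(0,1]$, we have $\Phi(\epsilon)\lesssim N(\epsilon)$ almost surely, and*
$$\mathbb E\,N(\epsilon)\lesssim\Phi(\epsilon)\log^{3q+1}(2/\epsilon).$$

**Proof.** By Proposition 3.2, the barycentric subdivision of the final polytope has $\mathcal O(N(\epsilon))$ simplices. This gives the first claim. For the second, note that $\Lambda_y\lesssim\log(2/s)$. By (5.7) and (5.8), it suffices to prove $\#Y\lesssim\Phi(\epsilon)\log^q(2/s)$ for $\epsilon/4<s\le s_0$.

Take an optimal $T$, so that $T\subseteq\mathcal A+4s\mathbb B$. Write each $y\in Y$ as $\sum_{i=0}^q\lambda_ip_i+z$, where $|z|\le8s$ and the $\lambda_i$ are barycentric coordinates in a simplex of $T$. Put $\eta:=1/(4R(q+1))$. Label $y$ by

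- this simplex;
- the cube containing $z$ in a grid of cubes of diameter $s/5$;
- the integers $\lfloor\log_{6/5}(\lambda_i+\eta s)\rfloor$ for $i=0,\dots,q$.

Some $\lambda_i$ is at least $1/(q+1)$, so there are $\mathcal O(\Phi(\epsilon)\log^q(2/s))$ labels.

If $y,y'$ have the same label, then $5|\lambda_i'-\lambda_i|\le\lambda_i+\eta s$. Hence each of the points $y\pm5(y'-y)$ has the form $\sum_i\lambda_i''p_i+z''$ with $\sum_i\lambda_i''=1$, $\lambda_i''\ge-\eta s$ and $|z''|\le9s$. Since $\operatorname{diam}T\le4R$, both points lie in $T+10s\mathbb B\subseteq\Omega$. Thus $y'\in B_y$, which forces $y'=y$. ∎

## 7 An example for the undamped algorithm

In this section, $C=\mathbb R^q_+$, the norm is Euclidean, and ties between farthest vertices are broken lexicographically. The symbols $\delta_k$, $N_k$ and $N(\epsilon)$ refer to the undamped algorithm.

**Theorem 7.1.** *For every $q\ge4$, there is an instance of Problem 2.1 with $\Gamma(x)=x$ on which the undamped algorithm satisfies*
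$$N(\epsilon)\ge\epsilon^{2-q}/\log(1/\epsilon)$$
*along a sequence $\epsilon\to0$. In particular, $N(\epsilon)$ is not $\mathcal O(\epsilon^{(1-q)/2})$.*

Let $\mathbf 1:=(1,\dots,1)^{\mathsf T}$ and $D_0:=\{y\in C\mid\mathbf 1^{\mathsf T}y\ge1\}$. Call a closed convex set $D$ *admissible* if $D_0\subseteq D=D+C\subseteq C$. Such a set is the upper image for $\mathcal X=\{y\in D\mid\mathbf 1^{\mathsf T}y\le2\}$. The initialization of [5] then gives $\mathcal A_0=C\cap S(\gamma)$, where $S(\gamma)=\{\mathbf 1^{\mathsf T}y\le\gamma'\}$ with $\gamma'>2$.

For $v\in C\setminus D$, we have $d(v,D)\le(1-\mathbf 1^{\mathsf T}v)/\sqrt q$. So the projection $y$ of $v$ onto $D$ satisfies $\mathbf 1^{\mathsf T}y\le1$, and $S(\gamma)$ is inactive.

The run on $D$ can therefore be described as follows. Start with $O_0=C$, project the first farthest vertex $v$ of $O_k$ onto $D$, and intersect $O_k$ with $\{p\mid(y-v)^{\mathsf T}(p-y)\ge0\}$. Each $O_k$ is admissible, and its vertices lie in $\{\mathbf 1^{\mathsf T}y\le1\}$. The polytope $\mathcal A_k=O_k\cap S(\gamma)$ has these vertices together with the points $\gamma'e_i\in D$.

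**Lemma 7.2.** *If the run on $D$ reaches $O_k$, and $D'$ is admissible with $D\subseteq D'\subseteq O_k$, then the run on $D'$ has the same first $k$ cuts and the same $\delta_0,\dots,\delta_{k-1}$.*

**Proof.** The set $D'$ contains the projections of the selected vertices and lies in their cuts, so these projections are unchanged. The distances of the other vertices do not increase. By induction, the same vertices are selected. ∎

The next lemma enlarges $D$ so that many consecutive cuts truncate the tip of a nearly circular cone.

**Lemma 7.3.** *Suppose that the run on $D$ reaches $O:=O_k\ne D$. There is $c>0$ such that the following holds for all large $m$, with $\eta:=m^{-2/(q-2)}$. Some admissible $D'$ with $D\subseteq D'\subseteq O$ has a run with $\delta_{k+2m}\ge c\eta$ and $N_{k+2m}\ge cm^2$.*

**Proof.** In this proof, constants may depend on $D$ and $O$ but not on $m$.

Choose $o\in\operatorname{int}O\setminus D$. Strictly separate it from $D$, and add a small multiple of $\mathbf 1$ to the normal. This gives a unit vector $\bar u$ with positive components such that $\bar u^{\mathsf T}(y-o)\gtrsim1+|y-o|$ on $D$. After moving $o$ slightly, no vertex of $O$ lies on the line $o+\mathbb R\bar u$. We take $o$ as the origin and write points as $(z,t)=z+t\bar u$ with $z\perp\bar u$. Fix $\varrho>0$ with $2\varrho\mathbb B\subseteq O$, and put
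$$E(\lambda,\tau):=\{(z,t)\mid t\ge\lambda|z|+\tau\}.$$

Fix $\lambda\in(0,1/2]$ so small that

- $D\subseteq E(\lambda,\lambda)$;
- all vectors $\bar u-\lambda\omega$ with $\omega\perp\bar u$ and $|\omega|\le1$ have positive components;
- no vertex of $O$ projects onto the apex of $E(\lambda,0)$.

The angle between any two of the vectors $\bar u-\lambda\omega$ has cosine at least $1/2$.

Define $E_i:=E(\lambda_i,\tau_i)$ for $0\le i\le2m$ as follows. For $i<m$, let $\lambda_i=\lambda$ and $\tau_i=0$. For $i\ge m$, choose $\lambda>\lambda_m>\dots>\lambda_{2m}\ge\lambda-\eta^2$ and let $\tau_i=\tau\eta^{2m-i}$. Here $\tau\in(0,\eta^2]$ is so small that
$$y\in E_i,\ |y|\ge\eta^2\quad\Longrightarrow\quad y\in E_j\ \text{ for all }j\ge i.\tag{7.1}$$
This is possible because such a point $y=(z,t)$ has $t\gtrsim\eta^2$ and $t-\lambda_j|z|\ge(1-\lambda_j/\lambda_i)t$.

We build an auxiliary sequence from $O^0:=O$. Let $v_i$ be the first vertex of $O^i$ farthest from $E_i$, with distance $h_i$ and projection $y_i$. The associated cut has the form
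$$H_i=\{t\ge\lambda_i\omega_i^{\mathsf T}z+\tau_i\},\qquad|\omega_i|\le1.$$
Put $O^{i+1}:=O^i\cap H_i$. These polyhedra are admissible and contain $D$.

*Step 1: $h_i\gtrsim\eta$, so the sequence is well defined.* For a small constant $c_1>0$, there is a unit vector $\omega\perp\bar u$ with $\omega^{\mathsf T}\omega_j\le1-c_1\eta$ for all $j<i$. Indeed, each $j$ excludes a fraction $\mathcal O(c_1^{(q-2)/2}/m)$ of the $(q-2)$-sphere. The point $(\varrho\omega,\ \lambda\varrho(1-c_1\eta)+\eta^2)$ lies in $O^i$ and has distance $\gtrsim\eta$ from $E_i$. The function $d(\cdot,E_i)$ is convex and nonincreasing along $C$, so its maximum over $O^i$ is attained at a vertex.

*Step 2: the auxiliary sequence continues the run on $D':=O^{2m}\cap E_{2m}$.* The set $D'$ is admissible, and its run reaches $O$ by Lemma 7.2. Let $v$ be a vertex of $O^i$, with projection $y$ onto $E_i$.

If $|y|\ge\eta^2$, then $y\in v+C\subseteq O^i$, and (7.1) gives $y\in D'$. Thus $d(v,D')\le d(v,E_i)$.

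If $|y|<\eta^2$, then $i\ge1$ for large $m$, by the choice of $\lambda$. Let $w$ be the inner unit normal of $H_0$. Since $w^{\mathsf T}v\ge0$,
$$|y-v|/2\le w^{\mathsf T}(y-v)\le w^{\mathsf T}y.\tag{7.2}$$
Hence $|v|\le3\eta^2$. As $(0,\tau)\in D'$, both $d(v,D')$ and $d(v,E_i)$ are at most $4\eta^2<h_i$.

So $v_i$ falls under the first case, and $y_i\in D'\subseteq H_i$. Therefore $y_i$ is the projection of $v_i$ onto $D'$. Every vertex farthest from $D'$ is also farthest from $E_i$, so the run selects $v_i$. In particular, $\delta_{k+2m}=h_{2m}\gtrsim\eta$.

*Step 3: $O^m\subseteq E(\lambda(1-c_2\eta),0)$ for a constant $c_2$.* For $j<m$, Step 2 shows that $y_j\ne0$. So $|\omega_j|=1$ and $y_j=r_j(\omega_j,\lambda)$ with $r_j\le|v_j|\lesssim1$. For $i<j<m$, the argument of (7.2) with $H_i$ in place of $H_0$ gives
$$h_j/2\le\lambda r_j(1-\omega_i^{\mathsf T}\omega_j)\lesssim|\omega_i-\omega_j|^2.$$
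Two of these $m$ unit vectors are within $\mathcal O(\sqrt\eta)$ of each other, so $h_j\lesssim\eta$ for some $j<m$. Thus all of $O^m$ is within $\mathcal O(\eta)$ of $E_0$. For a unit vector $\omega\perp\bar u$, apply this to the point $\varrho(\omega,\lambda\max_{i<m}\omega_i^{\mathsf T}\omega)\in O^m$. We obtain $\max_{i<m}\omega_i^{\mathsf T}\omega\ge1-c_2\eta$, which proves the inclusion.

*Step 4: counting vertices.* Let $m\le i<2m$ and $\omega':=(\lambda_i/\lambda)\omega_i$. For a point $(z,t)$ with $t>0$, put $\zeta:=\lambda z/t$. It lies on $\operatorname{bd}H_i$ exactly when
$$t\,(1-\omega'^{\mathsf T}\zeta)=\tau_i.\tag{7.3}$$
Let $\omega\perp\bar u$ be a unit vector with $\omega^{\mathsf T}\omega'\le0$. The solution of (7.3) with $\zeta=(1-2\eta)\omega$ has $\tau_i/2\le t\le\tau_i$, so it lies in $O$. It also satisfies $t-\lambda|z|=2\eta t\ge\tau_j$ for all $j<i$. Hence it belongs to the face $O^i\cap\operatorname{bd}H_i$ of $O^{i+1}$.

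This face is bounded because its normal has positive components. It therefore has a vertex $(z,t)$ with $\lambda\omega^{\mathsf T}z\ge(1-2\eta)t$. The vertex is not the origin, so Step 3 gives $t>0$ and $|\zeta|\le(1-c_2\eta)^{-1}$. It follows that $|\zeta-\omega|\lesssim\sqrt\eta$, and then (7.3) gives $\tau_i/3\le t\le2\tau_i$.

A hemisphere contains $\gtrsim\eta^{-(q-2)/2}=m$ vectors $\omega$ separated by a sufficiently large multiple of $\sqrt\eta$. They yield distinct vertices. For $\eta<1/6$, the intervals $[\tau_i/3,2\tau_i]$ are disjoint. Summing over $i$ gives $N_{k+2m}\gtrsim m^2$. ∎

**Proof of Theorem 7.1.** Start from $D_0$ and $k_0=0$, and apply Lemma 7.3 repeatedly. At stage $l$, choose $m$ so large that $\epsilon_l:=c\eta/2$ satisfies $\epsilon_l<1/(l+1)$ and $cm^2\ge\epsilon_l^{2-q}/\log(1/\epsilon_l)$. This is possible because $m^2=\eta^{2-q}$.

We obtain increasing admissible sets $D_l$ and indices $k_l$ with $D_j\subseteq O_{k_l}$ for all $j,l$. The closure $D$ of $\bigcup_lD_l$ is admissible. By Lemma 7.2, its run has the same first $k_l$ cuts as the run on $D_l$. Since the errors in a run are nonincreasing, it also has $\delta_k>\epsilon_l$ for all $k<k_l$. Hence $N(\epsilon_l)\ge N_{k_l}\ge\epsilon_l^{2-q}/\log(1/\epsilon_l)$. Finally, $q-2>(q-1)/2$ for $q\ge4$. ∎

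## 8 Conclusion

With randomly damped cuts, the norm-minimization algorithm attains the optimal exponent $2/(1-q)$ with respect to its total work, for every norm and without smoothness assumptions. The undamped algorithm does not admit the corresponding work bound when $q\ge4$. Our analysis assumes exact scalarizations and fixed $q$, and we have neither optimized the constants nor tested the method numerically. Two questions remain open: whether the undamped algorithm needs only $\mathcal O(1/\epsilon)$ scalarizations for $q=3$, and whether a simple deterministic damping rule achieves the bound of Theorem 5.1.

## References

[1] M. Alshahrani. Adaptive metrics for norm-minimization-based outer approximation in convex vector optimization. arXiv:2605.14320, 2026.

[2] M. Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324, 2026.

[3] M. Alshahrani. On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization. arXiv:2606.05617, 2026.

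[4] Ç. Ararat, F. Ulus, M. Umer. A norm minimization-based convex vector optimization algorithm. *J. Optim. Theory Appl.* 194:681–712, 2022.

[5] Ç. Ararat, F. Ulus, M. Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. *SIAM J. Optim.* 34:2700–2728, 2024. Numbering follows arXiv:2302.08723.

[6] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18, 2022. arXiv:1910.14459.

[7] H. P. Benson. An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. *J. Global Optim.* 13:1–24, 1998.

[8] O. Devillers, M. Glisse, X. Goaoc, R. Thomasse. Smoothed complexity of convex hulls by witnesses and collectors. *J. Comput. Geom.* 7, 2016.

[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10:227–236, 1974.

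[10] G. Ewald, D. G. Larman, C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17:1–20, 1970.

[11] P. M. Gruber. Aspects of approximation of convex bodies. In *Handbook of Convex Geometry*. North-Holland, 1993.

[12] J. A. Kelner, D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *Proc. STOC*, 2006.

[13] I. Lammel, K.-H. Küfer. The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Optimization Online, 2023.

[14] A. Löhne, B. Rudloff, F. Ulus. Primal and dual approximation algorithms for convex vector optimization problems. *J. Global Optim.* 60:713–736, 2014.

[15] A. V. Lotov, V. A. Bushenkov, G. K. Kamenev. *Interactive Decision Maps*. Kluwer, 2004.

[16] G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *Proc. SPAA*, 2013.

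[17] C. Vernicos, C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.
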